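\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Th}{\mathcal T_h}
\newcommand{\dTh}{\partial\mathcal T_h}

\begin{document}

\title{A Short Error Analysis of an HDG Method for Distributed Control of Convection Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Shen, Singler, Zhang and Zheng proved that a hybridizable discontinuous Galerkin (HDG) method of degree $k\ge0$ for distributed control of a convection diffusion equation converges with order $k+1$ for the state, the adjoint state, both fluxes and the control. We give a short, self-contained proof, in which one energy argument bounds all the errors together. It uses no auxiliary problem, duality argument or Poincar\'e inequality. As in the original analysis, the meshes are conforming, simplicial and shape regular, the velocity is Lipschitz and divergence free, the state and adjoint state lie in $H^{k+2}$, and the stabilization functions are bounded and satisfy a compatibility condition and a uniform positivity condition. The domain need not be convex, and neither stabilization function need be piecewise constant.
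\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedral domain, and let $\bm\beta\in[W^{1,\infty}(\Omega)]^d$ satisfy $\nabla\cdot\bm\beta=0$. Given $f,y_d\in L^2(\Omega)$, $g\in H^{1/2}(\partial\Omega)$ and $\gamma>0$, we seek the control $u$ that minimizes
\[
J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2,
\]
where $-\Delta y+\bm\beta\cdot\nabla y=f+u$ in $\Omega$ and $y=g$ on $\partial\Omega$. In terms of the adjoint state $z$ and the fluxes $\bm q$ and $\bm p$, the optimality system reads
\begin{subequations}\label{opt}
\begin{align}
\bm q+\nabla y&=0, & \nabla\cdot(\bm q+\bm\beta y)&=f+u, & y|_{\partial\Omega}&=g,\\
\bm p+\nabla z&=0, & \nabla\cdot(\bm p-\bm\beta z)&=y_d-y, & z|_{\partial\Omega}&=0,\\
z-\gamma u&=0.
\end{align}
\end{subequations}

HDG methods \cite{CGL} were applied to distributed control of the Poisson equation by Zhu and Celiker \cite{ZC}. For \eqref{opt}, Hu, Shen, Singler, Zhang and Zheng \cite[Theorem~1]{HSSZZ} showed that on a convex domain the method of degree $k$ approximates $\bm q,\bm p,y,z,u$ with order $k+1$ in $L^2$. Their proof passes through an auxiliary discrete problem driven by the exact control. The auxiliary state is estimated by the convergence theorem of Chen and Cockburn \cite{CC}, and the auxiliary adjoint state by an energy argument and a duality argument. Two more steps compare the auxiliary solution with the computed one.

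Later work avoids parts of this route. Lee \cite{Lee} replaces duality, for a single equation, by an inf-sup condition built on a right inverse of the divergence. Henr\'iquez and Solano \cite{HS} analyze an unfitted version of the control scheme directly from the coupled error equations, and estimate the scalar variables by duality. The work closest to ours is that of Liu and Zhang \cite{LZ}, who consider the scheme with a reaction term. They prove an inf-sup condition for the coupled system by testing with the sum and the difference of the scaled state and adjoint variables. This approach comes from the multigrid literature \cite{SSZ,BLS}. They use $L^2$ projections, and for fixed $\gamma$ the resulting energy estimate \cite[Lemma~3.6]{LZ} has order $k+\frac12$, half an order below what is needed for the fluxes.

We prove the full theorem of \cite{HSSZZ} by combining this way of testing with a slight variant of the HDG projection of \cite{CGS,CC}. Neither ingredient is new. The point is that together they leave almost nothing to estimate. The projection cancels every consistency term that involves a derivative or a face. The coupling between $y$ and $z$ supplies the $L^2$ control of the scalar errors for which duality was used. The terms that remain form a rotation of the vector of errors, and one application of the Cauchy--Schwarz inequality gives
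\[
\|\text{discretization error}\|\le\sqrt2\,\|\text{projection error}\|
\]
in a $\gamma$-weighted $L^2$ norm of $(\bm q,\bm p,y,z)$. No convergence or stability theorem for the state equation alone is needed. We also prove the required properties of the projection, so the only results we quote are the textbook inequalities \eqref{inverse} and \eqref{approx}.

Section~\ref{sec:HDG} recalls the method. Section~\ref{sec:analysis} contains the precise assumptions, the theorem and its proof.

\section{HDG scheme for the optimal control problem}\label{sec:HDG}

Let $\Th$ be a conforming, shape regular triangulation of $\Omega$ by simplices $K$ of diameter $h_K\le h$, and let $\mathcal E_h$ be the union of its faces. We write $(\cdot,\cdot)_{\Th}$ and $\langle\cdot,\cdot\rangle_{\dTh}$ for the sums over $K$ of the $L^2$ inner products $(\cdot,\cdot)_K$ and $\langle\cdot,\cdot\rangle_{\partial K}$. Norms carry the same subscripts, $|\cdot|_{m}$ is the $H^m(\Omega)$ seminorm, and $\bm n$ is the outward unit normal on $\partial K$.

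Fix $k\ge0$. Let $\mathcal P^j(D)$ be the space of polynomials of degree at most $j$ on $D$, with $\mathcal P^{-1}(D)=\{0\}$, and set
\begin{align*}
W_h&=\{w\in L^2(\Omega): w|_K\in\mathcal P^k(K)\text{ for each }K\},\qquad \bm V_h=[W_h]^d,\\
M_h(o)&=\{\mu\in L^2(\mathcal E_h):\mu|_e\in\mathcal P^k(e)\text{ for each face }e,\ \mu|_{\partial\Omega}=0\},\\
X_h&=\bm V_h\times W_h\times M_h(o).
\end{align*}
The $L^2$ projections onto $\mathcal P^j(K)$ and $\mathcal P^k(e)$ are denoted by $P_j$ and $P_M$, and they act on vectors componentwise. With $C$ depending only on $k$, $d$ and the shape regularity, we have \cite[Section~1.4]{DE}
\begin{align}
h_K\|\nabla w\|_K+h_K^{1/2}\|w\|_{\partial K}&\le C\|w\|_K &&\text{for } w\in\mathcal P^k(K),\label{inverse}\\
\|\phi-P_k\phi\|_K+h_K^{1/2}\|\phi-P_k\phi\|_{\partial K}&\le Ch_K^{k+1}|\phi|_{k+1,K} &&\text{for }\phi\in H^{k+1}(K).\label{approx}
\end{align}

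\subsection{The HDG Formulation}

To treat the two equations together, put $\bm\beta_1=\bm\beta$ and $\bm\beta_2=-\bm\beta$. Let $\tau_1,\tau_2\in L^\infty(\dTh)$ be the stabilization functions. For piecewise $H^1$ functions $\bm v,\phi$, for $\lambda\in L^2(\mathcal E_h)$ and for $(\bm r,w,\mu)\in X_h$, define the numerical flux
\[
F_i(\bm v,\phi,\lambda)=\bm v\cdot\bm n+\bm\beta_i\cdot\bm n\,\lambda+\tau_i(\phi-\lambda)\qquad\text{on }\dTh,\quad i=1,2,
\]
and the form
\begin{equation}\label{defA}
\begin{split}
\mathscr A_i(\bm v,\phi,\lambda;\bm r,w,\mu)
&=-(\phi,\nabla\cdot\bm r)_{\Th}+\langle\lambda,\bm r\cdot\bm n\rangle_{\dTh}\\
&\quad-(\bm v+\bm\beta_i\phi,\nabla w)_{\Th}+\langle F_i(\bm v,\phi,\lambda),w-\mu\rangle_{\dTh}.
\end{split}
\end{equation}
The unknowns of the method are $(\bm q_h,y_h,\widehat y_h^o)\in X_h$, $(\bm p_h,z_h,\widehat z_h)\in X_h$ and $u_h\in W_h$. Let $\widehat y_h$ equal $\widehat y_h^o$ on interior faces and $g$ on $\partial\Omega$. The equations are
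\begin{subequations}\label{HDG}
\begin{align}
\mathscr A_1(\bm q_h,y_h,\widehat y_h;\bm r,w,\mu)&=-(\bm q_h,\bm r)_{\Th}+(f+u_h,w)_{\Th},\label{HDGa}\\
\mathscr A_2(\bm p_h,z_h,\widehat z_h;\bm r,w,\mu)&=-(\bm p_h,\bm r)_{\Th}+(y_d-y_h,w)_{\Th},\label{HDGb}\\
z_h-\gamma u_h&=0,
\end{align}
\end{subequations}
for all $(\bm r,w,\mu)\in X_h$. Taking $\bm r$, $w$ and $\mu$ one at a time gives exactly the scheme of \cite[Section~2.1]{HSSZZ}.

\section{Error Analysis}\label{sec:analysis}

\subsection{Main result}

We make two assumptions on the stabilization.
\begin{description}
\item[(S1)] $\tau_1=\tau_2+\bm\beta\cdot\bm n$. Equivalently, $\sigma:=\tau_i-\frac12\bm\beta_i\cdot\bm n$ is the same for $i=1$ and $i=2$.
\item[(S2)] There are constants $\sigma_0$ and $\tau_*$ such that $\sigma\ge\sigma_0>0$ and $|\tau_1|\le\tau_*$ on $\dTh$.
\end{description}
These are conditions (A2) and (A3) of \cite{HSSZZ}. We have named the bounds $\sigma_0$ and $\tau_*$, on which the constants in that paper also depend. Its further assumptions, that $\tau_1$ is piecewise constant, that $\Omega$ is convex and that $h\le1$, are not needed.

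Below, $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $k$, $d$, the shape regularity, $\sigma_0$, $\tau_*$, $\|\bm\beta\|_{L^\infty(\Omega)}$ and $\gamma$.

\begin{theorem}\label{main}
Assume \textbf{(S1)} and \textbf{(S2)}. Then \eqref{HDG} has a unique solution. If the solution of \eqref{opt} satisfies $y,z\in H^{k+2}(\Omega)$, then
\begin{multline*}
\|\bm q-\bm q_h\|_{\Th}+\|\bm p-\bm p_h\|_{\Th}+\|y-y_h\|_{\Th}+\|z-z_h\|_{\Th}+\|u-u_h\|_{\Th}\\
\lesssim h^{k+1}\big(|\bm q|_{k+1}+|y|_{k+1}+|\bm p|_{k+1}+|z|_{k+1}\big).
\end{multline*}
\end{theorem}

The regularity hypothesis says only that the right-hand side is finite.

\subsection{Preliminary material}

The first lemma corresponds to \cite[Lemmas~4 and~5]{HSSZZ}. Both identities follow from the usual skew-symmetric way of writing the convection term.

\begin{lemma}\label{lem:algebra}
For $(\bm v,\phi,\lambda)$ and $(\bm r,w,\mu)$ in $X_h$, we have
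\begin{align}
\mathscr A_i(\bm r,w,\mu;\bm r,w,\mu)&=\langle\sigma(w-\mu),w-\mu\rangle_{\dTh}\ge0,\qquad i=1,2,\label{positive}\\
\mathscr A_1(\bm v,\phi,\lambda;-\bm r,w,\mu)&=\mathscr A_2(\bm r,w,\mu;-\bm v,\phi,\lambda).\label{adjoint}
\end{align}
\end{lemma}

\begin{proof}
By \textbf{(S1)}, $F_i(\bm v,\phi,\lambda)=\bm v\cdot\bm n+\sigma(\phi-\lambda)+\frac12\bm\beta_i\cdot\bm n(\phi+\lambda)$. Integrating $(\bm v,\nabla w)_{\Th}$ by parts therefore gives
\[
\mathscr A_i(\bm v,\phi,\lambda;\bm r,w,\mu)
=b(\bm r;\phi,\lambda)-b(\bm v;w,\mu)+\langle\sigma(\phi-\lambda),w-\mu\rangle_{\dTh}\pm c(\phi,\lambda;w,\mu),
\]
with the plus sign for $i=1$ and the minus sign for $i=2$, where
\begin{align*}
b(\bm r;\phi,\lambda)&=-(\phi,\nabla\cdot\bm r)_{\Th}+\langle\lambda,\bm r\cdot\bm n\rangle_{\dTh},\\
c(\phi,\lambda;w,\mu)&=-(\bm\beta\phi,\nabla w)_{\Th}+\tfrac12\langle\bm\beta\cdot\bm n(\phi+\lambda),w-\mu\rangle_{\dTh}.
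\end{align*}
Since $\nabla\cdot\bm\beta=0$, we have
\begin{equation}\label{green}
(\bm\beta w,\nabla w)_K=\tfrac12\langle\bm\beta\cdot\bm n\,w,w\rangle_{\partial K}.
\end{equation}
Hence $c(w,\mu;w,\mu)=-\frac12\langle\bm\beta\cdot\bm n\,\mu,\mu\rangle_{\dTh}$, which is zero because $\mu$ is single valued and vanishes on $\partial\Omega$. Thus $c$ is skew-symmetric, and both identities follow.
\end{proof}

The second lemma constructs an approximation whose error is annihilated by $\mathscr A_i$. It is the projection of \cite{CGS,CC} with two changes: the face condition is imposed on the whole numerical flux, and the trace on $\partial\Omega$ is left unprojected. As a result, neither a variable $\tau_i$ nor the datum $g$ produces a remainder. The proof uses the same polynomial argument as \cite{CGS}.

\begin{lemma}\label{lem:projection}
Let $i\in\{1,2\}$, $\bm v\in[H^{k+1}(\Omega)]^d$ and $\phi\in H^{k+1}(\Omega)$. Let $\widehat\phi_I$ equal $P_M\phi$ on interior faces and $\phi$ on $\partial\Omega$. There is a pair $(\bm v_I,\phi_I)\in\bm V_h\times W_h$ such that
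\begin{gather}
\mathscr A_i(\bm v-\bm v_I,\phi-\phi_I,\phi-\widehat\phi_I;\bm r,w,\mu)=0\qquad\text{for all }(\bm r,w,\mu)\in X_h,\label{orth}\\
\|\bm v-\bm v_I\|_{\Th}+\|\phi-\phi_I\|_{\Th}\lesssim h^{k+1}\big(|\bm v|_{k+1}+|\phi|_{k+1}\big).\label{projerr}
\end{gather}
\end{lemma}

\begin{proof}
We first note that for $w\in\mathcal P^k(K)$ and any face $e$ of $K$,
\begin{equation}\label{face}
\|w\|_K\lesssim\|P_{k-1}w\|_K+h_K^{1/2}\|w\|_e.
\end{equation}
Indeed, suppose the right-hand side is zero. Then $w=\ell\widetilde w$, where $\ell$ is the barycentric coordinate that vanishes on $e$ and $\widetilde w\in\mathcal P^{k-1}(K)$. Moreover $(\ell\widetilde w,\widetilde w)_K=0$, so $w=0$. Equivalence of norms on a reference simplex and affine scaling give \eqref{face}.

On each $K$, we look for $\bm v_I=P_k\bm v+\bm s$ and $\phi_I=P_k\phi+t$, where $(\bm s,t)\in[\mathcal P^k(K)]^d\times\mathcal P^k(K)$ solves
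\begin{equation}\label{local}
P_{k-1}t=0,\qquad P_{k-1}(\bm s+\bm\beta_it-\bm\xi)=0,\qquad P_M(\bm s\cdot\bm n+\tau_it-\rho)=0\ \text{ on }\partial K,
\end{equation}
with the data
\[
\bm\xi=\bm\beta_i(\phi-P_k\phi),\qquad \rho=F_i(\bm v-P_k\bm v,\phi-P_k\phi,\phi-\widehat\phi_I).
\]
Expand the left-hand side of \eqref{orth} by \eqref{defA}. The three conditions \eqref{local} make the first, third and fourth terms vanish, and the second vanishes by the choice of $\widehat\phi_I$. So \eqref{local} implies \eqref{orth}. Also, \eqref{approx} and $\|\phi-\widehat\phi_I\|_{\partial K}\le\|\phi-P_k\phi\|_{\partial K}$ give
\[
N:=\|\bm\xi\|_K+h_K^{1/2}\|\rho\|_{\partial K}\lesssim h_K^{k+1}\big(|\bm v|_{k+1,K}+|\phi|_{k+1,K}\big).
\]
The linear system \eqref{local} is square, since $K$ has $d+1$ faces and $\dim\mathcal P^k(K)=\dim\mathcal P^{k-1}(K)+\dim\mathcal P^k(e)$. Its solvability and \eqref{projerr} will therefore both follow if every solution, for arbitrary data $\bm\xi$ and $\rho$, satisfies $\|\bm s\|_K+\|t\|_K\lesssim N$.

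The first condition in \eqref{local} gives $(\nabla\cdot\bm s,t)_K=0$. By the second condition and \eqref{green},
\[
\langle\bm s\cdot\bm n,t\rangle_{\partial K}=(\bm s,\nabla t)_K=(\bm\xi,\nabla t)_K-\tfrac12\langle\bm\beta_i\cdot\bm n\,t,t\rangle_{\partial K}.
\]
Insert this in the third condition, tested with $t$. With \eqref{face}, \textbf{(S2)} and \eqref{inverse}, we obtain
\[
\|t\|_K^2\lesssim h_K\langle\sigma t,t\rangle_{\partial K}
=h_K\langle\rho,t\rangle_{\partial K}-h_K(\bm\xi,\nabla t)_K\lesssim N\|t\|_K,
\]
so $\|t\|_K\lesssim N$. Next, let $\bm n_e$ be the constant normal vector of a face $e$. Applying \eqref{face} to $\bm s\cdot\bm n_e$, and then \eqref{local} and \eqref{inverse}, gives
\[
\|\bm s\cdot\bm n_e\|_K\lesssim\|\bm\xi-\bm\beta_it\|_K+h_K^{1/2}\|\rho-\tau_it\|_e\lesssim N.
\]
By shape regularity, $|\bm s|\lesssim\sum_{e\subset\partial K}|\bm s\cdot\bm n_e|$ pointwise. Hence $\|\bm s\|_K\lesssim N$.
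\end{proof}

\subsection{Proof of Main Result}

Steps 1 and 2 apply to any solution of \eqref{HDG}. Existence and uniqueness are deduced from them in Step 3.

\subsubsection{Step 1: The error equations.}

Let $(\bm q_I,y_I,\widehat y_I)$ and $(\bm p_I,z_I,\widehat z_I)$ be given by Lemma~\ref{lem:projection}, applied to $(\bm q,y)$ with $i=1$ and to $(\bm p,z)$ with $i=2$. For each $a\in\{\bm q,\bm p,y,z\}$, write
\[
\zeta^a=a-a_h,\qquad \delta^a=a-a_I,\qquad \varepsilon^a=a_I-a_h.
\]
Put $\varepsilon^{\widehat y}=\widehat y_I-\widehat y_h$ and $\varepsilon^{\widehat z}=\widehat z_I-\widehat z_h$. Both vanish on $\partial\Omega$, so they belong to $M_h(o)$.

The exact solution, with its own traces, satisfies \eqref{HDG}. This follows by integrating by parts on each element, because the normal components of $\bm q+\bm\beta y$ and $\bm p-\bm\beta z$ do not jump across faces. Subtracting the discrete equations and using \eqref{orth}, we find
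\begin{subequations}\label{erreq}
\begin{align}
\mathscr A_1(\varepsilon^{\bm q},\varepsilon^y,\varepsilon^{\widehat y};\bm r,w,\mu)&=-(\zeta^{\bm q},\bm r)_{\Th}+\gamma^{-1}(\zeta^z,w)_{\Th},\label{erra}\\
\mathscr A_2(\varepsilon^{\bm p},\varepsilon^z,\varepsilon^{\widehat z};\bm r,w,\mu)&=-(\zeta^{\bm p},\bm r)_{\Th}-(\zeta^y,w)_{\Th},\label{errb}
\end{align}
\end{subequations}
for all $(\bm r,w,\mu)\in X_h$.

\subsubsection{Step 2: Estimate for all four errors by an energy argument.}

Collect the errors in the vector
\[
\bm\zeta=\big(\gamma^{1/4}\zeta^{\bm q},\ \gamma^{-1/4}\zeta^{\bm p},\ \zeta^y,\ \gamma^{-1/2}\zeta^z\big)\in[L^2(\Omega)]^{2d+2}.
\]
Define $\bm\delta$ and $\bm\varepsilon$ with the same weights, so that $\bm\zeta=\bm\delta+\bm\varepsilon$.

\begin{lemma}\label{lem:energy}
We have $\|\bm\zeta\|_{\Th}\le\sqrt2\,\|\bm\delta\|_{\Th}$.
\end{lemma}

\begin{proof}
Test \eqref{erra} with $(\varepsilon^{\bm q},\varepsilon^y,\varepsilon^{\widehat y})$ and \eqref{errb} with $(\varepsilon^{\bm p},\varepsilon^z,\varepsilon^{\widehat z})$. The left-hand sides are nonnegative by \eqref{positive}, so
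\begin{align}
\gamma^{1/2}(\zeta^{\bm q},\varepsilon^{\bm q})_{\Th}&\le\gamma^{-1/2}(\zeta^z,\varepsilon^y)_{\Th},\label{t1}\\
\gamma^{-1/2}(\zeta^{\bm p},\varepsilon^{\bm p})_{\Th}&\le-\gamma^{-1/2}(\zeta^y,\varepsilon^z)_{\Th}.\label{t2}
\end{align}
Now test \eqref{erra} with $(-\varepsilon^{\bm p},\varepsilon^z,\varepsilon^{\widehat z})$ and \eqref{errb} with $(-\varepsilon^{\bm q},\varepsilon^y,\varepsilon^{\widehat y})$. The left-hand sides are equal by \eqref{adjoint}, so
\begin{equation}\label{t3}
(\zeta^y,\varepsilon^y)_{\Th}+\gamma^{-1}(\zeta^z,\varepsilon^z)_{\Th}=(\zeta^{\bm p},\varepsilon^{\bm q})_{\Th}-(\zeta^{\bm q},\varepsilon^{\bm p})_{\Th}.
\end{equation}
The sum of \eqref{t1}, \eqref{t2} and \eqref{t3} is
\[
(\bm\zeta,\bm\varepsilon)_{\Th}\le(R\bm\zeta,\bm\varepsilon)_{\Th},\qquad\text{where } R(\bm a_1,\bm a_2,a_3,a_4)=(\bm a_2,-\bm a_1,a_4,-a_3).
\]
The vector $R\bm\zeta$ is orthogonal to $\bm\zeta$ and has the same norm. Therefore
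\[
\|\bm\zeta\|_{\Th}^2=(\bm\zeta-R\bm\zeta,\bm\delta+\bm\varepsilon)_{\Th}\le(\bm\zeta-R\bm\zeta,\bm\delta)_{\Th}\le\sqrt2\,\|\bm\zeta\|_{\Th}\|\bm\delta\|_{\Th}.\qedhere
\]
\end{proof}

\subsubsection{Step 3: Convergence rates and unique solvability.}

Lemma~\ref{lem:energy} and \eqref{projerr} give the bounds for $\bm q$, $\bm p$, $y$ and $z$ in Theorem~\ref{main}. The bound for the control follows from $u-u_h=\gamma^{-1}(z-z_h)$.

Finally, \eqref{HDG} is a square linear system, so it is uniquely solvable if every solution with $f=y_d=0$ and $g=0$ is zero. For these data the zero function solves \eqref{opt}, and the estimate just proved shows that $\bm q_h$, $\bm p_h$, $y_h$, $z_h$ and $u_h$ vanish. Test \eqref{HDGa} with $(\bm0,0,\widehat y_h)$ and \eqref{HDGb} with $(\bm0,0,\widehat z_h)$. Then \eqref{positive} and \textbf{(S2)} give $\widehat y_h=\widehat z_h=0$. This proves Theorem~\ref{main}.\qed

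\section{Conclusions}

The optimal error estimates of \cite{HSSZZ} follow from two algebraic identities, one local projection and one energy argument. The relation \eqref{t3} takes the place of duality. It is available because the control is unconstrained and both the control and the observation act on all of $\Omega$.

Since elliptic regularity is never used, the estimates hold on nonconvex domains whenever the solution has the stated smoothness. The argument does not address the superconvergence after postprocessing that was added in the journal version \cite{CHSSZZ}. The scheme itself is unchanged, and numerical experiments for it can be found in \cite[Section~4]{HSSZZ}.

\begin{thebibliography}{99}

\bibitem{BLS}
S.~C. Brenner, S.~Liu and L.-Y. Sung.
Multigrid methods for saddle point problems: Karush--Kuhn--Tucker systems.
arXiv:1811.12434, 2018.

\bibitem{CHSSZZ}
G.~Chen, W.~Hu, J.~Shen, J.~R. Singler, Y.~Zhang and X.~Zheng.
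An HDG method for distributed control of convection diffusion PDEs.
\emph{J. Comput. Appl. Math.}, 343:643--661, 2018.

\bibitem{CC}
Y.~Chen and B.~Cockburn.
Analysis of variable-degree HDG methods for convection-diffusion equations. Part I: general nonconforming meshes.
\emph{IMA J. Numer. Anal.}, 32:1267--1293, 2012.

\bibitem{CGL}
B.~Cockburn, J.~Gopalakrishnan and R.~Lazarov.
Unified hybridization of discontinuous Galerkin, mixed, and continuous Galerkin methods for second order elliptic problems.
\emph{SIAM J. Numer. Anal.}, 47:1319--1365, 2009.

\bibitem{CGS}
B.~Cockburn, J.~Gopalakrishnan and F.-J. Sayas.
A projection-based error analysis of HDG methods.
\emph{Math. Comp.}, 79:1351--1367, 2010.

\bibitem{DE}
D.~A. Di~Pietro and A.~Ern.
\emph{Mathematical Aspects of Discontinuous Galerkin Methods}.
Springer, 2012.

\bibitem{HS}
E.~Henr\'iquez and M.~Solano.
An unfitted HDG method for a distributed optimal convection-diffusion control problem.
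arXiv:2604.00211, 2026.

\bibitem{HSSZZ}
W.~Hu, J.~Shen, J.~R. Singler, Y.~Zhang and X.~Zheng.
An HDG method for distributed control of convection diffusion PDEs.
arXiv:1801.00082, version of January 2018.

\bibitem{Lee}
J.~J. Lee.
Analysis of hybridized discontinuous Galerkin methods without elliptic regularity assumptions.
arXiv:1911.10613, 2019.

\bibitem{LZ}
S.~Liu and J.~Zhang.
A balancing domain decomposition by constraints preconditioner for a hybridizable discontinuous Galerkin discretization of an elliptic optimal control problem.
arXiv:2504.02072, 2025.

\bibitem{SSZ}
J.~Sch\"oberl, R.~Simon and W.~Zulehner.
A robust multigrid method for elliptic optimal control problems.
\emph{SIAM J. Numer. Anal.}, 49:1482--1503, 2011.

\bibitem{ZC}
H.~Zhu and F.~Celiker.
Error analysis of an HDG method for a distributed optimal control problem.
\emph{J. Comput. Appl. Math.}, 307:2--12, 2016.

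\end{thebibliography}

\end{document}
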